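# A Characterization of Noise Tolerant Learnability via the Dual Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a teacher's mistakes are persistent, repeating a question does not correct them. Fine, Gilad-Bachrach, Mendelson and Tishby showed that membership queries overcome such noise if the *dual* learning problem is learnable and *dense*, so that every instance has many close substitutes. This condition is not necessary, and they left a complete characterization open.

We give such a characterization. A class of polynomial VC dimension is learnable from polynomially many persistently noisy labels, at all noise rates up to $1/2-1/\mathrm{poly}$, if and only if every instance is approximated in the dual problem by many *disjoint decision trees* of polynomial depth. Density is the case of depth one. The result holds with or without a prior on the target, and the number of queries has no separate dependence on the instance size or the dual VC dimension. It follows that random noise, Massart noise and random omissions make the same problems learnable. We also obtain polynomial running time under hypotheses weaker than those of Fine et al. For classes on which disagreements can be minimized efficiently, we characterize polynomial time learnability exactly.

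## 1 Introduction

A learner that may choose its own questions can defeat ordinary classification noise [2] by asking each question several times. This fails if the teacher always repeats its first answer. Such *persistent* noise was introduced by Goldman, Kearns and Schapire [11]. Angluin and Slonim [3] studied a milder fault, in which a random set of questions is left permanently unanswered.

Several general methods handle persistent noise. Jackson, Shamir and Shwartzman [14] and Bshouty and Feldman [7] extended Kearns' statistical queries [17] to certain algorithms that use membership queries. On the negative side, Feldman and Shah [9] proved that omissions are strictly easier than noise for polynomial time learners, assuming that noisy parities are hard to learn.

The work closest to ours is that of Fine, Gilad-Bachrach, Mendelson and Tishby [10]. They assume that the target is drawn from a known prior. Their main theorem states that an efficiently learnable problem remains so under persistent noise if its dual is efficiently learnable and dense. The dual learner supplies many distinct instances that probably have the same label as a given instance $x$, and a majority vote restores that label. They note that parities violate their condition, although parities can be learned from noisy queries [12]. To our knowledge, no condition that is both necessary and sufficient has been given.

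We obtain one by changing the voters. A voter may now be a decision tree that predicts the label of $x$ from the labels of other instances. We call the dual problem *tree-dense* if every $x$ has many accurate trees of polynomial depth, no two of which share an instance. Disjoint decoding sets play a similar part for locally decodable codes [16].

We write $\Omega$ for the sample space, $\mathcal H$ for the concept class and $d$ for its VC dimension. The accuracy and confidence parameters are $\epsilon$ and $\delta$, the noise rate is $\eta$, and $\gamma=1-2\eta$. Problems are indexed by $n$, and $d$ is assumed polynomial in $n$. Without a prior, this assumption is necessary even in the absence of noise [21]. Precise definitions appear in sections 2 and 3.

**Theorem 1.** *In the Bayesian setting, and also in the worst-case setting, the following are equivalent.*

1. *The dual problem is tree-dense.*
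2. *The problem is polynomially learnable under persistent Massart noise.*
3. *The problem is polynomially learnable under persistent random classification noise.*
4. *The problem is polynomially learnable under persistent random omissions.*

Quantitatively, let $m$ be the noise-free sample size. It suffices to have $R=\tilde O(d/\gamma^2)$ trees of depth $q$ for each instance, and the learner then makes at most $2mRq$ queries. Here $\tilde O$ hides logarithms of $d,q,m,1/\gamma$ and $1/\delta$. Theorem 1 counts labels. The next theorem concerns time.

**Theorem 2.** *In either setting, efficient tree-density of the dual is necessary for polynomial time learning under persistent random classification noise. It is sufficient in each of the following cases.*

- *(a) The primal problem is efficiently PAC learnable without noise, and the trees have constant depth.*
- *(b) The primal problem is efficiently PAC learnable under ordinary classification noise, and the polynomial bounding the depth does not depend on the number or accuracy of the trees.*
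- *(c) A concept with fewest disagreements on a labeled set can be found and evaluated in polynomial time. In this case Massart noise is tolerated as well.*

The theorem of [10] is case (a) with a prior and depth one. We strengthen this case further by showing that the dual learner needs only a small advantage over guessing, provided it keeps that advantage when the prior is reweighted. By [17], the first hypothesis of (b) holds for every class efficiently learnable from statistical queries.

Section 2 describes the model and the dual problem. Section 3 defines tree-density and proves that it is necessary. Section 4 contains the main construction and proves Theorem 1. Section 5 treats running time, and section 6 lists open questions. Examples and a lower bound are in appendix A.

## 2 The Dual Learning Problem

Let $\mathcal H\subseteq\{-1,1\}^\Omega$. We take $\Omega$ countable to avoid questions of measurability. Given the target $h$, an oracle draws independent values $y(z)$, $z\in\Omega$, once and for all. A random example is a pair $(x,y(x))$ with $x\sim\mathcal D$, and a membership query at $z$ returns $y(z)$. As in [10], examples and queries are both subject to persistence. We consider three oracles, each with a known parameter $\gamma\in(0,1]$.

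- *Random classification noise:* $y(z)=\pm1$ and $\mathbb E[y(z)h(z)]=\gamma$.
- *Massart noise:* $y(z)=\pm1$ and $\mathbb E[y(z)h(z)]\ge\gamma$. The noise rates are unknown and may depend on $z$ and $h$.
- *Omissions:* $y(z)=h(z)$ with probability $\gamma$, and $y(z)$ is blank otherwise.

For every $\mathcal D$, the learner must output $f$ with $\mathcal D\{f\ne h\}\le\epsilon$, with probability at least $1-\delta$. In the *worst-case setting*, probability statements must hold for each fixed $h\in\mathcal H$. In the *Bayesian setting*, they are averaged over a target drawn from a known prior $p$, and $\mathcal D$ does not depend on the target. Unless stated otherwise, our arguments apply to both settings.

The *cost* of a learner is its maximal number of examples and queries. A sequence of problems is *polynomially learnable* if for every positive integer $c$ there is a $c'$ such that, for all large $n$, cost $n^{c'}$ suffices for $\epsilon=\delta=\gamma=n^{-c}$. This covers larger $\gamma$ too, since the learner can degrade the answers itself. A single infinite problem is regarded as a constant sequence. Polynomial time learnability is defined in the same way, with instances of polynomial length and hypotheses that can be evaluated in polynomial time.

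In the dual problem, an instance $x$ is the concept $h\mapsto h(x)$ on the domain $\mathcal H$. We allow the dual learner to answer with a *decision tree*. Its internal nodes carry instances, with no repetition along a path, and its leaves carry signs. A concept $h$ follows the edge $h(z)$ out of a node carrying $z$, and $T(h)$ is the sign at the leaf it reaches. An instance is thus a tree of depth one. Trees are *disjoint* if no instance occurs in two of them. For a distribution $\mu$ on $\mathcal H$, the dual pseudo-metric extends to trees:

$$\rho_\mu(T,x)=\mu\{h:T(h)\ne h(x)\}.$$

We use three standard facts.

- *Sauer's lemma* [19]. On $M$ instances, $\mathcal H$ induces at most $(M+1)^d$ labelings.
- *Consistent learning* [6]. With probability $1-\delta$, every concept consistent with $O((d\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ clean examples has error at most $\epsilon$.
- *The Hoeffding–Azuma inequality.* Suppose $k$ variables in $[-b,b]$ are independent with average mean at least $\beta>0$, or each has mean at least $\beta$ given its predecessors. Then their sum is nonpositive with probability at most $\exp(-k\beta^2/(2b^2))$.

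## 3 Tree-Dense Learning Problems

**Definition 1.** An instance $x$ is *$(R,q,\alpha)$-dense* if there is a random tuple of disjoint trees $T_1,\dots,T_R$ of depth at most $q$, chosen independently of the target, such that $\Pr[T_j(h)\ne h(x)]\le\alpha$ for every $j$.

In the Bayesian setting, the last condition reads $\mathbb E\,\rho_p(T_j,x)\le\alpha$.

**Definition 2.** The dual problem is *tree-dense* if for every positive integer $c$ there is a $c'$ such that, for all large $n$, every instance is $(n^c,n^{c'},n^{-c})$-dense.

It is *efficiently* tree-dense if, for each $c$, a randomized program can navigate these trees. Given $x$, $j$ and a sequence of answers, the program returns the instance or sign at that node of $T_j$. It may store its random choices between calls, and its time is polynomial in $n$ and the number of calls.

A dense dual problem in the sense of [10] is tree-dense with depth one. The algorithm of [10] obtains the distinct approximating instances from its dual learner in polynomial time, which gives efficient tree-density with depth one.

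The necessity of our condition comes from a random coloring.

**Lemma 1.** *Suppose a learner of cost $q$ works under omissions with $\gamma=1/R$, accuracy $\epsilon<1$ and confidence parameter $\delta$. Then every instance is $(R,q,\delta)$-dense.*

**Proof.** Fix $x$ and let $\mathcal D$ be the point mass at $x$. Give every instance an independent uniform color from $\{1,\dots,R\}$.

To define $T_j$, fix a random choice of the learner's coins and run it, cutting it off if it exceeds its cost. When it needs $y(z)$, return a blank unless $z$ has color $j$. If $z$ has color $j$, branch on $h(z)$, or reuse that value if it has already been read. Label each leaf by the value of the learner's hypothesis at $x$, or arbitrarily if there is none.

The tree $T_j$ has depth at most $q$ and uses only color $j$, so the trees are disjoint. For fixed $h$ and $j$, the simulated answers have exactly the distribution of the omissions oracle. A hypothesis of error less than one is correct at $x$. Hence $\Pr[T_j(h)\ne h(x)]\le\delta$. □

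## 4 Obtaining Noise Robustness from Disjoint Trees

The converse is harder because $q$ may be much larger than $R$. A tree run on noisy labels receives about $\eta q$ wrong answers, so a vote among the outputs need not mean anything.

One could advance all trees by one level and fit a concept to the $R$ new labels. But this may leave about $d/\gamma^2$ errors at every level, which eventually derails all the trees. One could instead refit all labels collected so far. Sauer's lemma does not justify this, because the instances were selected using the same noise. In related models, uniform convergence under adaptive selection requires finite Littlestone dimension [1].

We split each noisy label into logarithmically many weaker copies, and refit old instances on a schedule that always leaves an unused copy.

**Theorem 3.** *Let $T_1,\dots,T_R$ be disjoint trees of depth at most $q\ge1$, and let $\tau,\delta\in(0,1)$. Put $N=\lceil 3q/\tau\rceil$ and $L=\lfloor\log_2N\rfloor+1$. Suppose that*

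$$R\ \ge\ \frac{6L^3}{\tau\gamma^2}\Big(d\ln(2Rq+1)+\ln\frac N\delta\Big).\tag{1}$$

*There is an algorithm that makes at most $2Rq$ queries under persistent Massart noise and, for every $h\in\mathcal H$, with probability at least $1-\delta$, reports the leaf reached by $h$ in all but at most $\tau R$ of the trees.*

The query bound is twice the cost of running the trees without noise. Appendix A.4 shows that the order $d/\gamma^2$ in (1) is necessary.

### 4.1 Splitting and decoding labels

The first lemma is a form of data fission [18]. For a fixed noise rate it is an instance of the universality of randomized response [15]. We also need it for unknown, varying rates.

**Lemma 2.** *Let $\beta=\gamma/L$. There is a randomized map from a sign $y$ to signs $W_1,\dots,W_L$ with the following property. If $s=\pm1$ and $\mathbb E[sy]\ge\gamma$, then*

$$\mathbb E[sW_{i+1}\mid W_1,\dots,W_i]\ge\beta\qquad(0\le i<L).$$

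*Equality holds if $\mathbb E[sy]=\gamma$.*

**Proof.** Let $P_s(w)=\prod_i(1+\beta sw_i)/2$. Given $y$, draw $W$ from

$$\frac{(1+\gamma)P_y-(1-\gamma)P_{-y}}{2\gamma}.$$

This has total mass one, and it is clearly nonnegative if $\gamma=1$. For $\gamma<1$, nonnegativity follows from the convexity of $\operatorname{artanh}$ on $[0,1)$:

$$\frac{P_{-y}(w)}{P_y(w)}\le e^{2L\operatorname{artanh}(\gamma/L)}\le e^{2\operatorname{artanh}\gamma}=\frac{1+\gamma}{1-\gamma}.$$

Put $\lambda=(\mathbb E[sy]-\gamma)/(2\gamma)\ge0$. Averaging over $y$ shows that $W$ has law $(1+\lambda)P_s-\lambda P_{-s}$. So for a prefix $u$ of length $i$ and positive probability,

$$\mathbb E[sW_{i+1}\mid u]=\beta\,\frac{(1+\lambda)P_s(u)+\lambda P_{-s}(u)}{(1+\lambda)P_s(u)-\lambda P_{-s}(u)}\ \ge\ \beta,$$

with equality when $\lambda=0$. □

Set $E=\tau R/3$. A *decoder* receives a set $B$ of at most $2Rq$ instances, together with independent signs $w_z$ satisfying $\mathbb E[w_zh(z)]\ge\beta$. It must label $B$ with at most $E/L$ errors, except with probability $\delta/N$. As in [2], minimizing disagreements achieves this.

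**Lemma 3.** *If (1) holds, choosing a concept with fewest disagreements with $w$ on $B$ is a decoder.*

**Proof.** A labeling that differs from $h$ on $\Delta\subseteq B$ can be chosen only if $\sum_{z\in\Delta}w_zh(z)\le0$. This has probability at most $e^{-\beta^2|\Delta|/2}$. By Sauer's lemma, the probability of more than $E/L$ errors is at most

$$(2Rq+1)^d\exp\Big(-\frac{\tau R\gamma^2}{6L^3}\Big)\le\frac\delta N.\qquad\square$$

### 4.2 The algorithm

We maintain a set $U$ of queried instances, initially empty, and an estimated label $g(z)$ for each $z\in U$. The refitting schedule is the binary counter used for dynamic data structures [5] and private counting [8]. Round $t=1,2,\dots$ proceeds as follows.

1. Follow each tree from its root according to $g$, until a leaf or an instance outside $U$ is reached. In the second case the tree is *stalled*.
2. If at most $2E$ trees are stalled, report the leaves reached and stop. Report arbitrary leaves for the stalled trees.
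3. Let $F_t$ be the set of instances at which trees are stalled. Abort if $t>N$ or $|U|+|F_t|>2Rq$. Otherwise add $F_t$ to $U$, query its members, and split each answer $y(z)$ into copies $W_1(z),\dots,W_L(z)$ by Lemma 2. No other use is made of $y(z)$.
4. Let $2^j$ be the largest power of two dividing $t$, and put $B_t=F_{t-2^j+1}\cup\dots\cup F_t$. Give the decoder the first unread copy for each $z\in B_t$. Overwrite $g$ on $B_t$ with its output.

**Proof of Theorem 3.** Fix $h$. Step 3 enforces the query bound.

*The copies do not run out.* The sets $F_t$ are disjoint. For a fixed $j$, the intervals $(t-2^j,t]$ used in step 4 are disjoint as well. Since $t\le N$, there are at most $L$ values of $j$. So each instance belongs to at most $L$ of the sets $B_t$.

*All decodings succeed with probability at least $1-\delta$.* Imagine that the vectors $W(z)$ are generated in advance. They are independent. The algorithm's choices depend only on the copies it has read and on any coins used by the decoder.

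Condition on this history just before the copies for round $t$ are read. This determines $B_t$. The conditioning event specifies a prefix of each vector $W(z)$ and imposes no other restriction on the vectors, so they remain independent. By Lemma 2, their next copies form a valid input to the decoder. Each of the at most $N$ decodings therefore fails with probability at most $\delta/N$. Assume from now on that none fails.

*After each round, $g$ has at most $E$ errors on $U$.* The binary expansion of $t$ partitions $(0,t]$ into at most $L$ intervals, whose lengths are decreasing powers of two. If $(a,b]$ is one of them, then $B_b=F_{a+1}\cup\dots\cup F_b$. The interval used in any round $u\in(b,t]$ lies inside $(b,t]$, because $b$ is divisible by a power of two larger than $t-b$. Hence the labels assigned to $B_b$ in round $b$ are still in force after round $t$. Thus $U$ is a union of at most $L$ sets, each with at most $E/L$ errors.

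*The algorithm does not abort.* Call a tree *clean* if $g$ is correct on all its instances in $U$. By disjointness, at most $E$ trees are not clean at any moment. In a clean tree, step 1 follows the *true path*, meaning the path of $h$.

Whenever step 3 is reached, $|F_t|>2E$, and all but at most $E$ members of $F_t$ lie on true paths. So more than $E$ members of $F_t$, and more than half of them, lie on true paths. The true paths contain at most $Rq$ instances altogether. It follows that

$$t<Rq/E\le N\qquad\text{and}\qquad|F_1|+\dots+|F_t|<2Rq.$$

The algorithm therefore stops in step 2. At that moment all but at most $3E=\tau R$ trees are clean and not stalled, and their reported leaves are correct. □

### 4.3 The characterization

**Proof of Theorem 1.** *1 implies 2.* Let $m$ be the sample size of a noise-free learner with parameters $\epsilon$ and $\delta/2$. Suppose every instance is $(R,q,\alpha)$-dense with $\alpha\le\delta/(16m)$, and that

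$$R\ge\frac{24L^3}{\gamma^2}\Big(d\ln(2Rq+1)+\ln\frac{48qm}\delta\Big),\qquad L=\lfloor\log_2(12q)\rfloor+1.\tag{2}$$

Draw $m$ examples and discard their labels. For each sampled instance $x$, draw its trees and apply Theorem 3 with $\tau=1/4$ and failure probability $\delta/(4m)$. Label $x$ by the majority of the reported signs.

By Markov's inequality, fewer than $R/4$ trees have $T_j(h)\ne h(x)$, except with probability $4\alpha$. If in addition at most $R/4$ leaves are misreported, the majority is correct. Each label is therefore wrong with probability at most $\delta/(2m)$. By a union bound, all $m$ labels are correct with probability at least $1-\delta/2$. Now run the noise-free learner. The total failure probability is at most $\delta$, and the cost is at most $m(1+2Rq)$.

It remains to choose the parameters. Let $\epsilon=\delta=\gamma=n^{-c}$. Apply Definition 2 with an exponent $c_1$ so large that

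$$R=n^{c_1}\ge\max\{16m/\delta,\ n(d+1)/\gamma^2\}.$$

The resulting depth $q$ is polynomial in $n$. The right side of (2) is then $O((d+1)\gamma^{-2}\log^4n)$, so (2) holds for large $n$.

*2 implies 3.* Random classification noise is a special case of Massart noise.

*3 implies 4.* Replace each blank by a fair random sign, and remember that sign. This turns omissions into random classification noise with the same $\gamma$.

*4 implies 1.* Apply Lemma 1 with $R=n^c$ and $\delta=n^{-c}$. □

The construction also applies to other tasks, such as exact identification or learning under a fixed distribution.

**Corollary 1.** *Suppose a membership query algorithm solves some task for $\mathcal H$ with failure probability $\alpha$, under omissions with answer probability $1/R$, and receives at most $q$ non-blank answers. If (1) holds, the task can be solved under persistent Massart noise with $2Rq$ queries and failure probability at most $\alpha+\tau+\delta$.*

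**Proof.** Build the trees of Lemma 1, placing the algorithm's outputs at the leaves. Apply Theorem 3, which makes no use of leaf labels. Return the reported output of a uniformly random tree. □

### 4.4 A metric criterion for finite classes

For finite classes, worst-case tree-density can be expressed without mentioning trees. Let

$$\|z\|_\mu=\min_{s=\pm1}\mu\{h:h(z)\ne s\}$$

be the distance of the dual concept $z$ from the nearest constant.

**Proposition 1.** *Suppose $\log|\mathcal H|$ is polynomial in $n$. In the worst-case setting, the dual is tree-dense if and only if for every $c$ there is a $c'$ such that the following holds for all large $n$. Whenever a distribution $\mu$ on $\mathcal H$ has $\|x\|_\mu=1/2$ for some $x$, there is a set $S$ of at most $n^{c'}$ instances with $\sum_{z\in S}\|z\|_\mu\ge n^c$.*

By Sauer's lemma, the assumption on $|\mathcal H|$ holds whenever instances have polynomial length.

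**Proof.** Let $x$ be $(R,q,1/4)$-dense with $\|x\|_\mu=1/2$. In $T_j$, follow the answers that are most likely under $\mu$, and let $S_j$ be the set of instances on this path. A concept drawn from $\mu$ leaves the path with probability at most $\sum_{z\in S_j}\|z\|_\mu$. The sign at the end of the path differs from $h(x)$ with probability $1/2$. Hence

$$\sum_{z\in S_j}\|z\|_\mu\ge\tfrac12-\rho_\mu(T_j,x).$$

Sum over $j$ and average over the tuple. For some tuple, $\bigcup_jS_j$ has total at least $R/4$, and it has at most $Rq$ members. Taking $R\ge4n^c$ proves one direction.

For the converse, we restore $h(x)$ by a version space argument in the style of [13]. Write $k=n^c$ and $s=n^{c'}$. Start with $V=\mathcal H$, and let $V^\pm=\{g\in V:g(x)=\pm1\}$. While both parts are nonempty, let $\mu$ be the equal mixture of their uniform distributions, and query the corresponding set $S$. Let $f\in\mathcal H$ minimize disagreements on the set $U$ of all instances queried so far. Delete from $V$ every concept that differs from $f$ on at least $k/4$ points of $U$.

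For a fixed $g\in\mathcal H$, list the queried instances at which $g\ne h$, in order of first query. Along this list the products $y(z)h(z)$ have conditional mean at least $\gamma$. Pad the sequence with ones if it ends. By the Hoeffding–Azuma inequality, all partial sums of length at least $k/4$ are positive, for every $g$, except with probability

$$|\mathcal H|\sum_{i\ge k/4}e^{-\gamma^2i/2}\le3|\mathcal H|\gamma^{-2}e^{-\gamma^2k/8}.\tag{3}$$

Outside this event, $f$ always differs from $h$ on fewer than $k/4$ points of $U$. So $h$ is never deleted, while every concept that differs from $h$ on at least $k/2$ points of $S$ is deleted.

A concept drawn from $\mu$ differs from $h$ on at least $k$ points of $S$ on average. The deleted concepts thus have mass at least $k/(2s)$, and $|V^+||V^-|$ is multiplied by at most $1-k/(2s)$. After at most $1+(4s/k)\ln|\mathcal H|$ rounds, all of $V$ agrees with $h$ at $x$.

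For a large enough $c$, the bound (3) is at most $\delta/(2m)$. We can then clean a whole sample at polynomial cost, and Theorem 1 gives tree-density. □

## 5 Dealing with Running Time

### 5.1 Efficient learners

Shallow trees can be evaluated on average without fitting a concept to noisy data.

**Lemma 4.** *Let $T_1,\dots,T_R$ be disjoint trees of depth at most $q$, and suppose $\frac1R\sum_jh(x)T_j(h)\ge\theta>0$. Under persistent random classification noise, $h(x)$ can be recovered with $O(R2^q)$ queries and arithmetic operations, with failure probability at most $\exp(-R\theta^2\gamma^{2q}/2)$.*

**Proof.** For a leaf, let $\hat T$ be its sign. For a tree with root $z$ and subtrees $T^\pm$, put

$$\hat T=\frac{1+y(z)/\gamma}2\,\hat T^++\frac{1-y(z)/\gamma}2\,\hat T^-.$$

Since $z$ does not occur in the subtrees, induction gives $\mathbb E\hat T=T(h)$. The absolute values of the two coefficients sum to $1/\gamma$, so $|\hat T|\le\gamma^{-q}$. By disjointness, the $\hat T_j$ are independent. Output the sign of their sum and apply the Hoeffding–Azuma inequality. □

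When the trees are single instances, this is the majority vote of [10].

**Proof of Theorem 2.** For necessity, fill blanks with random signs and apply Lemma 1. Draw colors and coins only when they are first needed, and store them. A node of $T_j$ can then be found in polynomial time by rerunning the learner with a clock.

For sufficiency, we clean a sample as in section 4.3 and pass it to an efficient noise-free learner, which exists in all three cases. Put $\delta'=\delta/(4m)$.

(a) Except with probability $4\alpha$, more than three quarters of the trees are correct on $h$. Lemma 4 then applies with $\theta=1/2$. It suffices to take $R\ge8\gamma^{-2q}\ln(1/\delta')$, which is polynomial for constant $q$.

(b) Run the algorithm of section 4.2 with $\tau=1/4$ and failure probability $\delta'$. Apart from decoding, it takes polynomial time. In particular, the distribution in Lemma 2 has only $2^L\le2N$ outcomes. Its analysis used (1) only to obtain a decoder, so it is enough to supply another one. By Lemma 2, the decoder's input now has correlation exactly $\beta$ with the target.

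The quantities $q,N,L$ and $\beta$ do not depend on $R$. Let $s$ be the sample size of the given noise tolerant learner for accuracy $1/(24qL)$, confidence parameter $\delta'/(2N)$ and noise rate $(1-\beta)/2$. Choose a polynomial $R\ge24LNs^2/\delta'$.

If $|B|\le E/L=R/(12L)$, any labeling of $B$ will do. Otherwise, draw $s$ uniform points of $B$ with replacement and run the learner on their labels $w_z$. This sample can be coupled with an ordinary noisy sample unless a point repeats. A repetition has probability at most $s^2/|B|\le\delta'/(2N)$. So, except with probability $\delta'/N$, the hypothesis makes at most $|B|/(24qL)\le E/L$ errors on $B$, as required.

(c) The decoder of Lemma 3 is efficient. Hence the learner of section 4.3 runs in polynomial time. □

### 5.2 Weak dual learners

Consider the Bayesian setting, and assume that concepts can be sampled from $p$ and evaluated in polynomial time. A *weak dual learner* of depth $q$ and advantage $\theta$ receives an instance $x$, a finite set $F\subseteq\Omega$, parameters $\kappa,\delta_0>0$, and samples from a distribution $\mu\le p/\kappa$. In time polynomial in $n,|F|,1/\kappa$ and $1/\delta_0$, it returns a tree $T$ of depth at most $q$ that avoids $F$. With probability at least $1-\delta_0$, this tree satisfies $\rho_\mu(T,x)\le(1-\theta)/2$.

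The hypothesis of [10] gives such a learner with $q=1$ and $\theta=1/2$. Generate $|F|+1$ distinct instances within $\rho_p$-distance $\kappa/4$ of $x$, and choose one outside $F$.

**Proposition 2.** *Suppose the primal problem is efficiently PAC learnable without noise and has a weak dual learner of constant depth and inverse polynomial advantage. Then it is learnable in polynomial time under persistent random classification noise.*

**Proof.** We apply smooth boosting [20, 4] in the dual. Fix $x$, $a\in(0,1)$ and $R\ge4/a^2$. Put $\lambda=1/(2\sqrt R)$ and $w_1\equiv0$ on $\mathcal H$.

At step $j$, let $\mu_j$ be proportional to $(w_j+a)p$. Obtain a tree $T_j$ for $\mu_j$ that avoids the instances of all earlier trees. Put $\ell_j(h)=h(x)T_j(h)-\theta$, and let $w_{j+1}$ be $w_j-\lambda\ell_j$ clipped to $[0,1]$. We have $\mu_j\le2p/a$, and rejection sampling from $\mu_j$ accepts with probability at least $a/2$.

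Except with probability $R\delta_0$, all calls succeed. Then $\mathbb E_p[(w_j+a)\ell_j]\ge0$ for every $j$. Since $-2\le\ell_j\le1$, for every $u\in[0,1]$ we have

$$(w_{j+1}-u)^2\le(w_j-u)^2-2\lambda\ell_j(w_j-u)+4\lambda^2.$$

Summing over $j$ gives $\sum_j\ell_j(w_j-u)\le2\sqrt R$.

Let $A=\{h:\sum_jh(x)T_j(h)<\theta R/2\}$, and take $u$ to be the indicator of $A$. Then

$$0\le\mathbb E_p\sum_j(w_j+a)\ell_j\le-p(A)\,\theta R/2+2\sqrt R+aR,$$

so $p(A)\le4a/\theta$. Outside $A$, Lemma 4 applies with $\theta/2$. We therefore recover $h(x)$ except with probability

$$R\delta_0+4a/\theta+\exp(-R\theta^2\gamma^{2q}/8).$$

Polynomial values of $1/a$, $R$ and $1/\delta_0$ make this at most $\delta/(2m)$. Clean the sample and run the primal learner. □

## 6 Concluding Remarks and Further Research

Density of the dual problem becomes necessary as well as sufficient once dual hypotheses may be decision trees. The VC dimension of the primal class is what allows those trees to be evaluated under noise.

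Theorem 1 concerns distribution-free learning at noise rates approaching $1/2$. Its necessity proof uses small $\gamma$ and distributions with atoms. We have not characterized learnability at one fixed noise rate.

Running time is also not settled for every class. Some assumption beyond noise-free learnability seems necessary for deep trees, since learning the class of appendix A.2 under noise amounts to decoding a random linear code. It would be interesting to remove the depth restriction from Theorem 2(b), and to extend Theorem 3 to the real valued classes considered in [10].

## A Some Examples

### A.1 Parities

Let $\Omega=\mathbb F_2^n$ and $h_s(z)=(-1)^{\langle s,z\rangle}$. Under the uniform prior, distinct instances are at distance $1/2$, so the theorem of [10] does not apply.

For $x\ne0$, choose $z_1,\dots,z_R$ in distinct cosets of $\{0,x\}$. The trees $T_j(h)=h(z_j)h(z_j+x)$ are disjoint, have depth two, and are always correct. For $x=0$, constant trees suffice. Theorem 2(a) thus recovers, without a prior, the known learnability of parities from noisy queries [12].

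### A.2 Linear codes: bounded depth is not enough

Let $\Omega=\{1,\dots,M\}$ with $M=2^{\lfloor\sqrt n\rfloor}$. Choose $a_1,\dots,a_M\in\mathbb F_2^n$ uniformly and independently, and put $h_s(i)=(-1)^{\langle s,a_i\rangle}$.

Except with probability $2^{-n/2}$, every $k=\lfloor\sqrt n/2\rfloor$ of these vectors are linearly independent. Except with probability $2^ne^{-M/18}$, concepts with distinct indices $s$ differ on at least a third of $\Omega$. For large $n$, fix a choice with both properties.

Under the uniform prior, a tree of depth less than $k$ that avoids $x$ is at distance exactly $1/2$ from $x$. On the other hand, the labels of $4n$ random distinct instances determine the target, except with probability $2^n(2/3)^{4n}$. Any polynomial number of such sets can be chosen disjointly. The problem is therefore tree-dense, but only with depth $\Omega(\sqrt n)$.

### A.3 Intervals: the two settings differ

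Let $\Omega=\mathbb Q\cap[0,1]$, and let $h_a(z)=1$ exactly when $z\le a$. For uniform $a\in[0,1]$, the dual is tree-dense with depth one.

In the worst-case setting, take $x=1/2$ and a random pair of disjoint trees. One of the two avoids $x$. Being finite, it gives the same output on $h_x$ and $h_a$ for all $a<x$ close enough to $x$, so it errs on one of these targets. As $a\uparrow x$, the four error probabilities, for two trees and two targets, therefore sum to at least $1-o(1)$.

Hence $x$ is not $(2,q,\alpha)$-dense for any $q$ and any $\alpha<1/4$. By Theorem 1, the problem is not polynomially learnable under persistent noise without the prior.

### A.4 A lower bound on the number of trees

Let $d\ge1$, $\gamma\le1/2$, $J=\lfloor\gamma^{-2}\rfloor$, $q=1000d$ and $\Omega=[d]\times[q]\times[J]$. The class consists of $h_0\equiv-1$ and the concepts $h_v$, $v\in[q]^d$, where $h_v(i,u,j)=1$ exactly when $u=v_i$. Two instances with the same first coordinate are either always labeled alike or never both positive. So the VC dimension is at most $d$.

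For each pair $(i,j)$, take the tree that reads all instances $(i,u,j)$ and outputs $1$ if one of them is positive. These $dJ$ trees are disjoint. All of them output $-1$ on $h_0$ and $1$ on every $h_v$.

Under random classification noise, let $P_0$ be the law of the entire table $y$ for the target $h_0$. Let $P_1$ be its law for $h_v$ with uniform $v$. The likelihood ratio is

$$\Lambda=\prod_{i=1}^d\frac1q\sum_{u=1}^q\Lambda_{iu},$$

where $\Lambda_{iu}$ is the likelihood ratio of the $J$ labels at $(i,u,\cdot)$. Under $P_0$, the $\Lambda_{iu}$ are independent, with mean one and second moment

$$\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^J\le e^{16/3}<208.$$

Thus $\mathbb E_0\Lambda^2\le(1+207/q)^d<5/4$. The total variation distance between $P_0$ and $P_1$ is at most $\frac12\sqrt{\mathbb E_0\Lambda^2-1}<1/4$.

Consequently, even an algorithm that reads the whole table misjudges the common output of the trees with probability at least $3/8$ on some target. Theorem 3 with $\tau=\delta=1/4$ would therefore be false for $R=d\lfloor\gamma^{-2}\rfloor$. For constant $\tau$ and $\delta$, condition (1) is optimal up to logarithmic factors.
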